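# Counting Common Subsequences of Random Strings

Claude

*Autonomous unpublished manuscript*

### The failure of Steele's half-length rule for Bernoulli matching and for large alphabets, and the entropy at low density

**Abstract.** Let $\mathcal N_k$ be the number of sequences of $k$ matches between two random strings of length $N$ over $S$ letters. Boutet de Monvel, following a suggestion of Steele, proposed that $\mathcal N_k$ peaks at half the length of a longest common subsequence, and that the peak can be located from the mean $E\mathcal N_k$. We prove that the true peak lies below the peak of the mean by at least a fixed proportion. This holds for every $S\ge2$, in both the Random String and the Bernoulli Matching model. The half-length rule therefore fails in the Bernoulli Matching model for every $S$, and for random strings when $S$ is large enough. It also fails for increasing subsequences of a random permutation. We then determine the error made by averaging $\mathcal N_k$ at low density $x=k/N$. For fixed $S$, in both models, the limiting entropy per letter falls short of its annealed value by $(1+o(1))(S-1)^2x^5/48$ as $x\to0$.

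## 1 Introduction

Let $(X_i)$ and $(Y_j)$, $i,j\in\mathbb Z$, be independent letters, uniform on an alphabet of size $S\ge2$. In the *Random String model* the point $(i,j)$ is a match, written $\epsilon_{ij}=1$, when $X_i=Y_j$. Otherwise $\epsilon_{ij}=0$. In the *Bernoulli Matching model* the $\epsilon_{ij}\in\{0,1\}$ are independent with mean $1/S$.

A *chain* is a finite set of points that increases strictly in both coordinates. Let $\mathcal N_k$ be the number of chains of $k$ matches in $[1,N]^2$. The largest $k$ with $\mathcal N_k>0$ is the length $L_N$ of a longest common subsequence (LCS). Almost surely $L_N/N$ tends to a constant $\gamma$, denoted $\gamma_S$ for strings and $\gamma^B_S$ for Bernoulli matching [1, 2]. Seppäläinen [3] proved that $\gamma_S^B=2/(1+\sqrt S)$. Kiwi, Loebl and Matoušek [4] proved that $\gamma_S\sqrt S\to2$ as $S\to\infty$.

Section 2.3 of Boutet de Monvel's paper [2] approaches $\gamma$ through the entropy
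$$f(x)=\lim_{N\to\infty}\frac1N E\ln(1+\mathcal N_{\lfloor xN\rfloor}).$$
Its annealed counterpart is explicit. Since $E\mathcal N_k=S^{-k}\binom Nk^2$, it equals
$$f_a(x)=-2x\ln x-2(1-x)\ln(1-x)-x\ln S,$$
which is largest at $x_S=1/(1+\sqrt S)$.

The same section reports Steele's idea of studying the location $k_{\max}$ of the maximum of $\mathcal N_k$. (In case of ties we take the largest maximizer.) The resulting heuristic has two steps. One guesses that $k_{\max}/L_N\to1/2$, and one approximates $k_{\max}$ by $x_SN$. The outcome $2x_S$ is exactly $\gamma_S^B$. The same recipe gives the correct length $2\sqrt N$ for a longest increasing subsequence of a random permutation [5]. These coincidences are left unexplained in [2].

Our first result shows that neither step can be made rigorous, even in the two cases where the final answer is right.

**Theorem 1.** *There is an absolute constant $c>0$ such that, in both models and for every $S\ge2$, almost surely*
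$$\limsup_{N\to\infty}\frac{k_{\max}}N\le(1-c)\,x_S .$$
*Consequently $\limsup k_{\max}/L_N\le\frac12-\frac c4$ almost surely, for every $S$ in the Bernoulli Matching model and for all sufficiently large $S$ in the Random String model. For increasing subsequences of a uniform random permutation, $k_{\max}/L_N\le\frac12-\frac c4$ with probability tending to one.*

The second result measures the error of the annealed approximation.

**Theorem 2.** *Fix $S\ge2$ and either model. For $0<x<\gamma$ the limit $f(x)$ exists and $f(x)<f_a(x)$. As $x\to0$,*
$$f(x)=f_a(x)-(1+o(1))\,\frac{(S-1)^2}{48}\,x^5 .$$

The closest earlier work is that of Jeong and Pernice [6]. They prove a strict gap between quenched and annealed entropies in the boundary case where the whole of one binary string is embedded in a longer one. Counts of increasing subsequences were studied through their first two moments by Lifschitz and Pittel [7] and by Pinsky [8].

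For the usual directed polymer in $1+1$ dimensions with independent weights, the gap is positive by Comets and Vargas [9]. Its order at high temperature was studied by Lacoin [10], and its exact asymptotics are due to Nakashima [11]. These results do not cover random strings, where matches are correlated along entire rows and columns.

We borrow fractional moments and coarse graining from [9, 10], and the reduction to the stochastic heat equation from [11]. The chaos expansion method comes from [12, 13]. Two further ingredients are needed here. One is a cavity inequality, which turns a gap in the free energy into a displacement of $k_{\max}$ (Section 2). The other is a way of cutting the strings into independent blocks without losing the sharp constant (Sections 4 and 5).

## 2 A cavity inequality and the most frequent length.

### 2.1 The free energy.

For $\lambda>0$, let $Z(a,b)=\sum_A\lambda^{|A|}$. The sum is over the chains of matches in $(0,a]\times(0,b]$, including the empty chain. We call the first coordinate the row and the second the column.

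The *data* of a rectangle are the letters indexing its rows and columns in the Random String model, and its entries $\epsilon_{ij}$ in the Bernoulli model. Rectangles with disjoint rows and disjoint columns have independent data.

Chains can be concatenated, so $\ln Z$ is superadditive along the diagonal. By Kingman's theorem, almost surely and in mean,
$$\frac1n\ln Z(n,n)\to F(\lambda)=\sup_n\frac1nE\ln Z(n,n).$$
The function $F$ is convex in $\ln\lambda$. We use the parameters
$$\theta=\sqrt{\lambda/S},\qquad x=\frac\theta{1+\theta},\qquad \sigma=\frac2{(S-1)x^3},\qquad\tau=\frac2{(S-1)^2x^5}.$$
Since $EZ(n,n)=\sum_k\binom nk^2\theta^{2k}\le(1+\theta)^{2n}$, the gap
$$\delta(\lambda)=2\ln(1+\theta)-F(\lambda)$$
is nonnegative. Sections 3 to 5 prove the following.

**Proposition 3.** *In both models, as $\lambda\to0$:*

*(a) $\liminf\tau\delta\ge1/24$, uniformly in $S\ge2$;*

*(b) $\limsup\tau\delta\le1/24$, for each fixed $S$.*

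In the rest of this section we deduce the two theorems from it.

### 2.2 Removing a row.

**Lemma 4.** *The right derivative of $F$ satisfies $\lambda F'_+(\lambda)\le1-e^{-F(\lambda)/2}$. Hence $(e^{F(\lambda)/2}-1)/\theta$ is nonincreasing in $\lambda$.*

*Proof.* Give each chain of matches $A$ the probability $\lambda^{|A|}/Z(a,b)$. Let $\mu_i$ be the probability that it uses row $i$, so that its mean length is $\langle k\rangle_{a,b}=\sum_i\mu_i$.

Deleting row $i$ multiplies $Z(a,b)$ by $1-\mu_i$. In either model the remaining array has the law of an $(a-1)\times b$ array. With $\Phi(a,b)=E\ln Z(a,b)$, Jensen's inequality gives
$$\Phi(a,b)-\Phi(a-1,b)=\frac1a\sum_{i=1}^aE[-\ln(1-\mu_i)]\ge-\ln\Big(1-\frac{E\langle k\rangle_{a,b}}a\Big).\tag{1}$$
The same holds for columns.

Both $\Phi(n,n)/n$ and $\Phi(n-1,n)/n$ are convex in $\ln\lambda$ and tend to $F$. Where $F$ is differentiable, their derivatives $E\langle k\rangle/n$ therefore tend to $\lambda F'(\lambda)$. Apply (1) along $(n,n)\to(n-1,n)\to(n-1,n-1)$ and average over $n$. This gives $F\ge-2\ln(1-\lambda F')$. Limits from the right extend the inequality to every $\lambda$.

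For $G=e^{F/2}-1$ the inequality reads $\lambda G'\le G/2$. Since $G$ is locally Lipschitz, $G/\sqrt\lambda$ is nonincreasing. ∎

### 2.3 Proof of Theorem 1.

By Proposition 3(a) there is $\lambda_0\le1$, independent of $S$, at which $\delta\ge(S-1)^2x^5/96$. At this value $x\ge\theta/2$, $(S-1)\theta^2\ge\lambda_0/2$ and $\delta\le2$. Therefore
$$\theta-(e^{F/2}-1)=(1+\theta)(1-e^{-\delta/2})\ge\delta/4\ge2c\,\theta$$
for an absolute constant $c>0$. Lemma 4 carries this to $\lambda=1$, where $\theta=S^{-1/2}$:
$$e^{F(1)/2}-1\le(1-2c)\theta,\qquad F'_+(1)\le\frac{(1-2c)\theta}{1+(1-2c)\theta}\le(1-c)x_S.\tag{2}$$

Write $Z_\lambda=Z(N,N)$. For $\lambda>1$,
$$Z_\lambda\ge\lambda^{k_{\max}}\mathcal N_{k_{\max}}\ge\lambda^{k_{\max}}\frac{Z_1}{N+1}.$$
Let $N\to\infty$ and then $\lambda\downarrow1$. We obtain $\limsup k_{\max}/N\le F'_+(1)$ almost surely, which is the first claim. The statements about $k_{\max}/L_N$ in the two models follow from $\gamma^B_S=2x_S$ and $\gamma_S/(2x_S)\to1$.

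For permutations, consider chains of a unit Poisson process in $[0,t]^2$. Their free energy is $F_P(\lambda)=\lim t^{-1}E\ln Z$. Since $Z$ increases when points are added, $N$ uniform points satisfy $N^{-1/2}\ln Z\to F_P$, in probability and in mean.

Deleting one point, as in (1), shows that $E\ln Z$ increases by at least $E\langle k\rangle/N$ from $N-1$ to $N$ points. Summing over $N$ gives $\lambda F'_{P,+}\le F_P/2$.

As $S\to\infty$, the order pattern of the Bernoulli matches in a square of side $\lfloor t\sqrt S\rfloor$ converges in law to that of the Poisson points. Fatou's lemma, the bound $\Phi(n,n)\le nF$ and (2) give $F_P(1)\le2(1-2c)$. As above, $k_{\max}\le(1-2c+o(1))\sqrt N$ in probability. Since $L_N\sim2\sqrt N$, the theorem follows. ∎

### 2.4 Proof of Theorem 2.

Put $\Psi(t)=F(e^t)$ and $f^*(x)=\inf_t(\Psi(t)-xt)$. We have $\Psi(t)\ge\max(0,\gamma t)$. So for $0<x<\gamma$ the infimum is attained and nonnegative, and $f^*$ is concave and continuous there.

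We first check that $f=f^*$. The upper bound follows from $\mathcal N_k\le\lambda^{-k}Z_\lambda$.

For the lower bound, suppose that $\Psi$ is differentiable at $t$. Chernoff's bound shows that chains of length $(\Psi'(t)+o(1))N$ carry almost all of $Z_{e^t}$. Some such length is therefore attained by $\exp N(\Psi(t)-t\Psi'(t)-o(1))$ chains, with probability tending to one.

Fix $x'\in(x,\gamma)$ and a minimizer $t_0$ for $x'$. Choose points of differentiability $t_-<t_0<t_+$ close to $t_0$, so that $\Psi'(t_-)\le x'\le\Psi'(t_+)$. Concatenate the corresponding chains in two squares of suitable proportions. This gives $k'=(x'+o(1))N$ with
$$N^{-1}\ln\mathcal N_{k'}\ge f^*(x')-O(t_+-t_-)-o(1).$$
Deleting points gives $\mathcal N_k\ge\mathcal N_{k'}\binom N{k'-k}^{-2}$ for $k=\lfloor xN\rfloor$. Letting $t_\pm\to t_0$ and $x'\downarrow x$ proves $f=f^*$.

Now let $\Psi_a(t)=2\ln(1+\sqrt{e^t/S})$. The function $\Psi_a(t)-xt$ attains its minimum $f_a(x)$ at the point $t_x$ where $\theta/(1+\theta)=x$. Thus $f(x)\le f_a(x)-\delta(e^{t_x})$. Proposition 3(a) and Lemma 4 give $\delta>0$ everywhere, so $f<f_a$.

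Finally let $x\to0$. On the interval $|t-t_x|\le x$ we have $\Psi_a''\ge x/3$, and Proposition 3 gives
$$\delta(e^t)=(1+o(1))(S-1)^2x^5/48.$$
At both endpoints, $\Psi(t)-xt\ge f_a(x)+x^3/6-O(x^5)>f_a(x)$. This convex function therefore attains its minimum inside the interval, and the asymptotic formula follows. ∎

## 3 The scale at which disorder becomes relevant.

In this section and the next, limits are taken along an arbitrary sequence of pairs $(S,\lambda)$ with $\lambda\to0$. Constants do not depend on $S$. Since $(S-1)x^2\le\lambda$,
$$x\to0,\qquad x\sigma\to\infty,\qquad\tau/\sigma\to\infty,\qquad S/(\tau\sigma)\to0.\tag{3}$$
We also have $\sigma^2=2\tau/x$ and $(S-1)x^2\tau=\sigma$. The length $\tau$ will be the scale along the diagonal, and $\sigma$ the scale across it.

### 3.1 An orthogonal expansion.

Put $\xi_{ij}=S\epsilon_{ij}-1$ and $\xi_B=\prod_{z\in B}\xi_z$. For any two chains $B,B'$, in both models,
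$$E\,\xi_B\xi_{B'}=(S-1)^{|B|}\,\mathbf 1_{B=B'}.\tag{4}$$
To see this for strings, regard points as edges between rows and columns. A cycle in $B\cup B'$ would give two different increasing bijections between the same two sets, which is impossible. So $B\cup B'$ is a forest. Removing leaves one at a time shows that its match indicators are independent.

Let $\rho(a,b)$ be the probability that independent $\mathrm{Bin}(a,x)$ and $\mathrm{Bin}(b,x)$ variables are equal. Then $EZ(a,b)=(1-x)^{-a-b}\rho(a,b)$. The usual bound on the largest binomial probability gives
$$\rho(a,b)\le C\,(x(a+1))^{-1/2}.\tag{5}$$
Moreover, $x\rho(a,b)$ is the probability that success number $\mathrm{Bin}(a,x)+1$, in an independent sequence of trials with success probability $x$, occurs at time $b+1$. Hence
$$\sum_bx\rho(a,b)=1,\qquad\sum_b(b-a)^2x\rho(a,b)\le C(a/x+x^{-2}).\tag{6}$$

Call $(a,b)$ *$K$-regular* if $|b-a|\le K\sqrt{a/x}$. When $x\to0$ and $xa\to\infty$, the local limit theorem for sums of independent Bernoulli variables gives, uniformly over $K$-regular pairs,
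$$\rho(a,b)=(1+o(1))(4\pi xa)^{-1/2}e^{-x(b-a)^2/4a}.\tag{7}$$

Let $W(a,b)=Z(a,b)/EZ(a,b)$. Substituting $\epsilon=(1+\xi)/S$ and expanding, we find $W=1+\sum_{d\ge1}W_d$, where
$$W_d=\sum_{|B|=d}\psi(B)\xi_B,\qquad\psi(B)=\frac{x^{2d}}{\rho(a,b)}\prod_{l=0}^d\rho(a_l,b_l).\tag{8}$$
The sum is over all chains in the rectangle. The numbers $a_l$ and $b_l$ count the unused rows and columns before, between and after the points of $B$. Thus $\sum a_l=a-d$ and $\sum b_l=b-d$.

**Lemma 5.** *Let $(a,b)$ be $K$-regular, with $x$ small and $xa$ large in terms of $K$. Then for all $d\ge1$,*
$$\|W_d\|_2^2\le\frac{C_K^d\,(a/\tau)^{d/2}}{\Gamma((d+1)/2)}.$$

*Proof.* Fix $a_0,\dots,a_d$. In $\prod\rho(a_l,b_l)^2$, bound one copy of each factor by (5). Bound the second copy of the factor with the largest $a_l$ in the same way, using $a_l+1\ge a/(d+1)$. Sum the other $d$ factors over their $b_l$ by (6).

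By (7), $\rho(a,b)^2\ge c_K/(xa)$. Also $(S-1)x^{5/2}=(2/\tau)^{1/2}$. So (4) gives
$$\|W_d\|_2^2\le C_K^d\,\tau^{-d/2}a^{1/2}\sum_{a_0+\dots+a_d=a-d}\ \prod_{l=0}^d(a_l+1)^{-1/2}.\tag{9}$$
The coefficient of $z^j$ in $(1-z)^{-1/2}$ is at least $\frac12(j+1)^{-1/2}$. The last sum is therefore at most $2^{d+1}$ times the coefficient of $z^{a-d}$ in $(1-z)^{-(d+1)/2}$. That coefficient is at most $(a+1)^{(d-1)/2}/\Gamma((d+1)/2)$. ∎

### 3.2 The continuum limit of one block.

Let $\varphi_t(u)=(2\pi t)^{-1/2}e^{-u^2/2t}$. Let $\mathcal Z_{s,t}(u,u')$ be the fundamental solution of the stochastic heat equation $\partial_t\mathcal Z=\frac12\partial_u^2\mathcal Z+\mathcal Z\zeta$, where $\zeta$ is space-time white noise.

The ratio $\mathcal W_T(u,u')=\mathcal Z_{0,T}(u,u')/\varphi_T(u'-u)$ equals $1$ plus the sum over $d\ge1$ of the iterated white noise integrals of
$$k_d=\frac{\prod_{l=0}^d\varphi_{t_{l+1}-t_l}(u_{l+1}-u_l)}{\varphi_T(u'-u)},\qquad 0<t_1<\dots<t_d<T.$$
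Here $(t_0,u_0)=(0,u)$ and $(t_{d+1},u_{d+1})=(T,u')$. We use three published facts.

* **(K1)** [14, Theorem 3.1]. The field $\mathcal Z$ is almost surely continuous and positive, and it satisfies the Chapman–Kolmogorov identity. Its law is translation invariant, and disjoint time intervals are independent. The law of $\mathcal W_T(u,u')$ does not depend on $u,u'$.
* **(K2)** [15, Theorem 1.2]. For each $p>0$, $E\mathcal Z_{0,T}(0,0)^p=\exp(T(p^3-p)/24+o(T))$ as $T\to\infty$.
* **(K3)** [16, Proposition 1.10 and Theorem 1.11]. Both tails of $T^{-1/3}(\ln\mathcal Z_{0,T}(0,0)+T/24)$ decay at least exponentially, uniformly in $T\ge1$. In particular $E\ln\mathcal W_T=-T/24+o(T)$.

Fix $T>0$ and let $n=(1+o(1))T\tau$. Write $W[y/\sigma,y'/\sigma]$ for the normalized partition function of $(0,n]\times(y,n+y']$.

**Lemma 6.** *Let $\nu_\lambda$ be signed measures on $(\sigma^{-1}\mathbb Z)^2$ with bounded total variation and supports in a fixed compact set. Suppose that they converge weakly to $\nu$. Then $G=\int W\,d\nu_\lambda$ is bounded in $L^2$ and converges in law to $\int\mathcal W_T\,d\nu$.*

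*If $K$ is fixed and the $\sigma$-field $\mathcal F$ contains the data of $(0,n]\times(K\sigma,n-K\sigma]$, then $\|G-E[G\mid\mathcal F]\|_2\to0$.*

*Proof.* By Lemma 5, $G$ is bounded in $L^2$ and the terms of large degree are uniformly negligible. It suffices to treat finitely many degrees together.

*Step 1: the kernels.* Send $(i,j)$ to $(i/\tau,(j-i)/\sigma)$, so that each point occupies an area $1/(\tau\sigma)$. This is also the variance of $\bar\xi=x\xi/\sigma$. By (8),
$$W_d=\sum_B\kappa_d(B)\bar\xi_B,\qquad\kappa_d=\frac{\prod_lx\sigma\rho(a_l,b_l)}{x\sigma\rho(n,n+y'-y)}.$$
Regard $\kappa_d$ as a step function. By (4), its $L^2$ norm equals $\|W_d\|_2$.

Suppose that $(y/\sigma,y'/\sigma)\to(u,u')$. By (7), $\kappa_d\to k_d$ uniformly on compact subsets of $\{0<t_1<\dots<t_d<T\}\times\mathbb R^d$. The rest of the squared norm is small, for two reasons.

* Restricting the sum in (9) shows that chains with some $a_l\le\eta\tau$ contribute $O(\sqrt\eta)$.
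* If all $a_l>\eta\tau$, every factor of $\kappa_d$ is bounded, by (5). By (6) and Chebyshev's inequality, those with $|b_l-a_l|>M\sigma$ for some $l<d$ contribute $O_\eta(M^{-2})$.

Thus $\kappa_d\to k_d$ in $L^2$. This holds along every convergent sequence of endpoints, and $k_d$ is $L^2$-continuous in $(u,u')$. Hence $\int\kappa_d\,d\nu_\lambda\to\int k_d\,d\nu$ in $L^2$.

Conditioning on the data of $(0,n]\times(K\sigma,n-K\sigma]$ keeps the terms $\xi_B$ with $B$ inside that rectangle and kills the others. Since $\tau/\sigma\to\infty$, the killed chains eventually avoid each of the compact sets above. This proves the last assertion.

*Step 2: the noise.* Let $c_{ij}$ be a fixed linear combination of indicators of bounded rectangles in the rescaled plane. We claim that $\sum c_{ij}\bar\xi_{ij}$ converges in law to the corresponding white noise integral.

Put $M_i=\sum_jc_{ij}\bar\xi_{ij}$. The entries of a single row are independent in both models, so (3) gives
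$$\sum_iEM_i^4\le C\tau\,\frac{\sigma S^3+\sigma^2S^2}{(S\tau\sigma)^2}\to0.$$
In the Bernoulli model, Lyapunov's theorem proves the claim.

For strings, the $M_i$ are independent and centered given $Y$. Their total conditional variance is
$$\frac1{(S-1)\tau\sigma}\sum_{j,j'}\Big(\sum_ic_{ij}c_{ij'}\Big)\big(S\mathbf 1_{Y_j=Y_{j'}}-1\big).$$
The terms with $j=j'$ are deterministic and give the desired variance. There are $O(\tau\sigma)$ other unordered pairs, each with coefficient $O(\sigma)$. Their last factors are centered and uncorrelated, with variance $S-1$. Their contribution therefore has variance $O(\sigma/\tau)\to0$. Lyapunov's theorem, applied conditionally on $Y$, proves the claim.

*Step 3: products.* Approximate $\int k_d\,d\nu$ in $L^2$ by linear combinations of indicators of sets $Q_1\times\dots\times Q_d$. Here the $Q_l$ are bounded rectangles whose closed time intervals are disjoint and increasing.

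Since $\tau/\sigma\to\infty$, every lattice tuple in such a set is eventually a chain. Its discrete integral is then exactly $\prod_l\sum_{z\in Q_l}\bar\xi_z$. These products converge jointly to the right limits by Step 2. The approximation errors are controlled by Step 1 and the isometry (4). ∎

## 4 A lower bound on the gap, uniform in the alphabet.

We prove Proposition 3(a). Fix $0<\alpha<1/2$ and a large $T$. Put
$$p=\frac\alpha{1-\alpha},\qquad n=\lfloor T\tau\rfloor,\qquad h=\lceil\sigma\rceil,\qquad R=\lceil T^2\rceil.$$

### 4.1 Coarse graining.

Block $l$ consists of the rows $((l-1)n,ln]$. For $y<y'$, let
$$V_l(y,y')=(1-x)^{n+y'-y}\sum_A\lambda^{|A|},$$
where $A$ runs over the chains of matches in block $l$ whose columns lie in $(y,y']$ and include $y'$. The empty chain gives $V_l(y,y)=(1-x)^n$. Record the last column used by a chain up to the end of each block. This yields
$$(1-x)^{2mn}Z(mn,mn)\le U:=\sum_{0=y_0\le y_1\le\dots\le y_m}\ \prod_{l=1}^mV_l(y_{l-1},y_l).\tag{10}$$

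A direct count shows that $EV_l(y,y')=P(J=y'-y)$. Here $J$ is a sum of $n$ independent variables, each zero with probability $1-x$ and otherwise geometric on $\{1,2,\dots\}$ with mean $1/x$. For $|s|\le x/2$ we have $Ee^{s(J-n)}\le e^{Cns^2/x}$. Taking $s=\pm1/h$ gives
$$P(|J-n|\ge jh)\le2e^{CT-j}.\tag{11}$$

Define integers $q_l$ by $y_l-ln\in[q_lh,(q_l+1)h)$, and split $U=\sum_qU_q$ accordingly. Given $q$, call block $l$ *near* if $|q_l-q_{l-1}|\le R$, and *far* otherwise.

### 4.2 A change of measure inside each block.

Consider a near block. Let $[s,s+h)$ be the range of $y_{l-1}$, and let $\mathcal C$ be the range of $y_l$. For every integer $y$ define
$$A_y=x\sum_{|y'-y-n|\le(R+2)h}\ \sum_{j=y}^{y'}V_l(y,j)(1-x)^{y'-j}.$$
The inner sum equals $\rho(n,y'-y)$ times the normalized partition function of the block with columns $(y,y']$. The sequence $(A_y)$ is positive, stationary and bounded in $L^2$. Since $xh\to\infty$, we have $\sum_{i=0}^hx(1-x)^i\ge1/2$. Therefore
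$$\sum_{j\in\mathcal C}V_l(y,j)\le2A_y\qquad(s\le y<s+h).$$

Let $\mathcal F$ be generated by the data of the block with columns $(s+h,\,s+n-Rh]$. These columns lie in $(y_{l-1},y_l]$ for every term of $U_q$. Set
$$G=\frac1h\sum_{|y-s|\le2h}A_y,\qquad g_l=e^{-T}+E[G\mid\mathcal F].$$
For a far block set $g_l=1$.

**Lemma 7.** *For a near block and small $\lambda$,*
$$\max_{s\le y<s+h}E\Big[g_l^{-1}\sum_{j\in\mathcal C}V_l(y,j)\Big]\le3.$$
*Moreover $\limsup_{\lambda\to0}Eg_l^p\le\exp(T(p^3-p)/24+o(T))$ as $T\to\infty$.*

*Proof.* Consider the ratios $A_y/\sum_{|t-y|\le h}A_t$ for $0\le y\le h$. They have the same law, and their sum is at most $1$. So each has mean at most $1/(h+1)$. By stationarity, $E[A_y/G]\le1$ for $s\le y<s+h$. Lemma 6 now gives
$$E[A_y/g_l]\le1+e^{2T}\|A_y\|_2\,\|G-E[G\mid\mathcal F]\|_2=1+o(1).$$
This proves the first claim.

By (7) and Lemma 6, $Eg_l^p\to E(e^{-T}+\mathcal G)^p$. Here $\mathcal G$ is the integral of $\mathcal Z_{0,T}(u,u')$ over the region $|u|\le2$, $|u'-u|\le R+2$. Cover this region by $O(R)$ unit squares. For a square $I\times I'$ with center $(v,v')$, (K1) gives
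$$\mathcal Z_{-1,T+1}(v,v')\ge\inf_{u\in I}\mathcal Z_{-1,0}(v,u)\cdot\iint_{I\times I'}\mathcal Z_{0,T}\cdot\inf_{u'\in I'}\mathcal Z_{T,T+1}(u',v').$$
The three factors are independent. The two infima are positive, and their laws do not depend on $T,v,v'$. Hence
$$E\Big(\iint_{I\times I'}\mathcal Z_{0,T}\Big)^p\le C_p\,E\mathcal Z_{0,T+2}(0,0)^p.$$
Since $p<1$, we may add these bounds over the squares. The second claim follows from (K2). ∎

### 4.3 Summing over the coarse paths.

By Hölder's inequality,
$$EU_q^\alpha\le\Big(E\prod_lg_l^p\Big)^{1-\alpha}\Big(E\Big[U_q\prod_lg_l^{-1}\Big]\Big)^\alpha .$$
In each term of $U_q$, the pair $(V_l(y_{l-1},y_l),g_l)$ depends only on the data of block $l$ with columns $(y_{l-1},y_l]$. These pairs are independent in both models, so the expectations factorize.

Sum over $y_m,y_{m-1},\dots,y_1$ in turn, using Lemma 7 for near blocks and (11) for far ones. Then sum over $q$, using $U^\alpha\le\sum_qU_q^\alpha$. We obtain $EU^\alpha\le\Lambda^m$, where
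$$\Lambda=(2R+1)\,3^\alpha(Eg^p)^{1-\alpha}+\sum_{|j|>R}\big(2e^{CT+1-|j|}\big)^\alpha$$
and $g$ has the law of $g_l$ for a near block.

The last sum is at most $e^{-\alpha T^2/2}$ for large $T$. Since $(1-\alpha)p=\alpha$, Lemma 7 gives
$$\limsup_{\lambda\to0}\ln\Lambda\le-\alpha(1-p^2)T/24+o(T).$$
By (10) and Jensen's inequality, $-n\delta\le\alpha^{-1}\ln\Lambda$. Let $\lambda\to0$, then $T\to\infty$, then $\alpha\to0$. This gives $\liminf\tau\delta\ge1/24$ along every sequence $(S,\lambda)$ with $\lambda\to0$, which is Proposition 3(a). ∎

## 5 The matching upper bound.

We prove Proposition 3(b). Now $S$ and $T\ge1$ are fixed, and constants may depend on both. In particular $\tau$ is of order $x^{-5}$.

### 5.1 Blocks that can be concatenated without overcounting.

Let $r=\lceil1/x\rceil$ and
$$D(a,b)=(1-x)^{a+b}\big(Z(a,b)-Z(a,b-r)\big),\qquad Q(a,b)=\frac{D(a,b)}{ED(a,b)}.$$
Thus $D$ counts the chains whose last column lies in $(b-r,b]$.

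Suppose that such chains are concatenated, with fixed row cuts and with column cuts at multiples of $r$. The resulting chain determines the column cuts: round the last column in each block up to a multiple of $r$. So no chain is counted twice when we sum over the cuts.

For $K$-regular pairs with $xa\to\infty$, (7) gives
$$ED(a,b)\sim(1-e^{-1})\rho(a,b),\qquad Q(a,b)=(1+\beta)W(a,b)-\beta W(a,b-r),\tag{12}$$
where $\beta\to1/(e-1)$.

We use hypercontractivity in the following form [17, Theorem 10.21]. Consider independent variables whose atoms all have probability at least $1/S$. If $H$ is a sum of functions of at most $k$ of them, then $\|H\|_q\le(qS)^{k/2}\|H\|_2$ for $q\ge2$. This applies to $W_d$ with $k=2d$. Together with Lemma 5 and (12), it gives
$$\|Q(a,b)-1\|_{32}\le C_K(a/\tau)^{1/4}\qquad(a\le T\tau).\tag{13}$$

Put $n=r\lfloor T\tau/r\rfloor$. Let $I$ be the set of multiples $b$ of $r$ with $|b-n|\le\sqrt{n/x}$. This set is symmetric about $n$. By (7) and (12), for small $x$,
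$$|I|\cdot ED(n,b)\ge1/10\qquad(b\in I).\tag{14}$$

### 5.2 The lower tail of a block.

**Lemma 8.** *For small $x$, all $b\in I$ and all integers $1\le j\le1/x$,*
$$P\big(Q(n,b)<e^{-Cj}\big)\le Cj^{-7}.$$

*Proof.* For $1\le i<j$, cut the rows at $\lfloor in/j\rfloor$. Cut the columns at any multiple of $r$ within $\sqrt{n/(jx)}$ of $ib/j$. Each column cut has at least $\sqrt{xn/j}$ choices.

Every resulting sub-block is $4$-regular. It has $a=n/j+O(1)$ rows, and $xa\to\infty$ uniformly in $j$. Its mean $ED$ is at least $c'(xn/j)^{-1/2}$, while $ED(n,b)\le C(xn)^{-1/2}$. Concatenation therefore gives
$$Q(n,b)\ge C^{-j}\cdot\operatorname*{average}_{\text{cuts}}\ \prod_{i=1}^jQ_i ,$$
where $Q_i$ belongs to the $i$th sub-block.

By (13), $P(Q_i<1/2)\le Cj^{-8}$. The expected fraction of the sequences of cuts with some $Q_i<1/2$ is thus at most $Cj^{-7}$. By Markov's inequality, this fraction is at most one half outside an event of probability $2Cj^{-7}$. In that case $Q(n,b)\ge C^{-j}2^{-j-1}$. ∎

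Since $Q$ can vanish, we also allow an empty block, with a reduced weight:
$$\widetilde Q(n,b)=Q(n,b)+\frac{(1-x)^{n+b}}{|I|\,ED(n,b)}.$$
The added term tends to zero and is at least $\exp(-Cx^{-4})$. Lemma 8 therefore bounds the negative part of the logarithm:
$$E(\ln\widetilde Q)_-^{3/2}\le C\sum_{j\ge1}j^{1/2-7}+Cx^{-6}x^7\le C'.$$
The positive part is at most $\widetilde Q$, which is bounded in $L^2$. So $\ln\widetilde Q$ is uniformly integrable.

Along any sequence of $b\in I$ for which $(b-n)/\sigma$ converges, (12), Lemma 6 and (K1) show that $\widetilde Q$ converges in law to $\mathcal W_T(0,0)$. Passing to subsequences, we conclude that
$$\min_{b\in I}E\ln\widetilde Q(n,b)\to E\ln\mathcal W_T .\tag{15}$$

### 5.3 Concatenating many blocks.

Let $\mathcal B$ be the set of $(b_1,\dots,b_m)\in I^m$ with $\sum b_l\le mn$. By symmetry, $|\mathcal B|\ge|I|^m/2$. Place rectangles of size $n\times b_l$ corner to corner, starting at the origin. Then
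$$Z(mn,mn)\ge\sum_{\mathcal B}\prod_{l=1}^m(1+\theta)^{n+b_l}\,ED(n,b_l)\,\widetilde Q_l .\tag{16}$$
Indeed, a chain determines which blocks are empty. Once the widths of those blocks are chosen, the chain determines all the other widths. Each empty block has at most $|I|$ possible widths and carries the weight $1/|I|$. So each chain $A$ has total weight at most $\lambda^{|A|}$ on the right.

Take logarithms in (16), apply Jensen's inequality to the uniform average over $\mathcal B$, and take expectations. For fixed $x$, the average of $\sum b_l$ over $\mathcal B$ is $mn-O(\sqrt m)$. Divide by $m$, let $m\to\infty$ and use (14):
$$nF\ge2n\ln(1+\theta)-\ln10+\min_{b\in I}E\ln\widetilde Q(n,b).$$
By (15),
$$\limsup_{\lambda\to0}\tau\delta\le\frac{\ln10-E\ln\mathcal W_T}{T}.$$
By (K3), the right side tends to $1/24$ as $T\to\infty$. This proves Proposition 3(b). ∎

## 6 Concluding remarks.

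In the Bernoulli Matching model, the identity $\gamma_S^B=2x_S$ is not explained by the location of the peak of $\mathcal N_k$. That peak lies a fixed proportion below both $x_SN$ and $L_N/2$, so the errors in the two steps of the heuristic cancel. The bound $\limsup k_{\max}/N\le x_S$ needs only Lemma 4. The continuum limit enters in making it strict, uniformly in $S$, and our argument gives no numerical value for $c$.

For random strings over a small alphabet, we have shown that the second step of the heuristic fails. We have not decided the first. The simulations of [2] place $\gamma_S$ below $2x_S$, so $k_{\max}$ and $L_N/2$ appear to move in the same direction. We have also not proved that $k_{\max}/N$ converges. This would follow if $F$ were differentiable at $\lambda=1$.

Finally, [2] asks what corrections are caused by the correlations among matches. Theorem 2 shows that at low density they affect neither the order nor the coefficient of the first correction to the annealed entropy. It remains open at which order in $x$, if any, the entropies of the two models separate.
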